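# Slow Modes: When Merging Neurons Forget Their Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether networks trained from different seeds learn the same features is a basic question in deep learning. The transferred discrepancy (TD) makes it precise by comparing linear probes on downstream tasks. Convergence of the weights does not settle the question. When hidden neurons merge, a probe can still read their vanishing differences, and these come from the seed. We compute the limit of what the probe sees, for shuffled SGD with non-summable, square-summable learning rates near a stable minimum of an analytic loss. Under explicit nondegeneracy conditions, and from almost every starting point, the span of the $p$ activations converges to a $p$-dimensional space. It consists of those derivatives of the activation that training contracts most slowly. The limit is independent of the seed exactly when there is no tie in contraction rate at the cutoff. In that case TD tends to zero uniformly over all downstream tasks, at finite width. For nondegenerate two-layer homogeneous networks with suitable analytic activations and weight decay, we prove convergence to such a limit from Gaussian initialization, with high probability at large width and small learning rates. The seed then decides only how many neurons end in each cluster, and the limit spaces approximate every task as the width grows. For ReLU, at minimizers away from the kinks, ties are forced and the seed can survive.

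## 1 Introduction

A trained network is often used as a feature extractor for tasks it was not trained on. It therefore matters whether its features are determined by the data or by the random seed. Empirical answers vary with the similarity index that is used [1–4].

Feng, Zhai, He, Wang and Dong [5] proposed to decide the matter by downstream predictions. Their transferred discrepancy (TD) fits a head on each of two representations and measures how much the heads disagree. They call a training strategy *TD-robust* if independent runs have small TD. In their experiments, networks trained on five coarse classes of CIFAR-10 reach about 80% accuracy on the ten fine classes, but two seeds disagree on 21% of the test images.

One might expect such disagreement to vanish once two runs approach the same minimum. This does not follow. Under weight decay, many neurons can converge to the same point, so a layer of width $p$ may keep only $K\ll p$ distinct neurons in the limit. A linear probe is insensitive to scale, and at every finite time it still sees $p$ features. The extra $p-K$ features are differences between merging neurons, which are what is left of the initialization. This leads to the question we study:

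<p align="center"><i>What does a downstream probe see as neurons merge, and does it depend on the seed?</i></p>

We show that these differences organize themselves. The neurons of a layer all move in one vector field, and this field acts on the span of their activations as a matrix acts on a subspace in the power method. A cluster of $r$ neurons converges, as a feature space, to the $r$ slowest modes of the field. Our results are the following.

- **The limit and a criterion for TD robustness (Theorem 1).** We consider shuffled SGD with decaying learning rates near a stable minimum. Under conditions (A1)–(A4) below, we identify the limiting feature space and determine exactly when it is independent of the seed. This covers a fully connected hidden layer of an analytic network of any depth, provided training converges to such a minimum.
- **Finite precision (Theorem 2).** Under the same conditions we find the decay rate of every singular value of the features, and the limit of ridge probes.
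- **Training from random initialization (Theorem 3).** For nondegenerate two-layer homogeneous networks with suitable analytic activations, large width and small learning rates, we need no convergence hypothesis. With high probability, the limit depends on the initialization, data order, batch sizes and schedule only through $K$ integers.
- **ReLU (Proposition 2).** At suitable minimizers away from the kinks, all contraction rates of a two-layer ReLU network coincide, and small clusters remember the seed.

All of these results concern the limit of long training.

## 2 Related Work

Convergent learning has been measured by neuron matching [1], subspace matching [2], CCA [3] and CKA [4]. TD [5] and GULP [6] measure it by downstream predictions, and the Platonic representation hypothesis [7] asserts a broad form of it. On the theoretical side, Guth et al. [8] prove alignment in a random-weight model as the width grows. Identifiability results derive similarity from agreement of the outputs [9, 10], for representations that the outputs determine. The closest finite-width result that we know is that of Ziyin and Chuang [11]. They prove perfect alignment for deep *linear* networks at minimizers of an entropic loss, and they ask whether linearity is necessary. Their alignment is up to rotation and scale and holds across architectures. Ours is up to an invertible linear map and holds between runs of a nonlinear network. Tsikouras et al. [12] exhibit dependence on initialization in ReLU networks.

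Collapse of features [13] can harm transfer [14]. However, Yang, Steinhardt and Hu [15] found that the small remaining variation still encodes fine labels. They study the merging of samples and we study the merging of neurons, but in both cases the information lies in directions of vanishing variance. Convergence of particles to a few atoms is analyzed in [16, 17]. The optimization lemmas in Appendix B follow that line of work and serve here only as tools. Our matrices $H_k$ are the splitting matrices of [18].

It is classical that coalescing points produce derivatives. See least interpolation [19], corner cuts [20], flat limits of kernels [21], and [22] for merging neurons. Our modes are Koopman modes [23], and we use Levinson's method of asymptotic integration [24]. Our contribution is to prove that interacting neurons driven by SGD select a canonical space of derivatives from almost every start, and to derive the consequences for transfer.

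## 3 Transferred Discrepancy at the End of Training

**Probes.** Let $\mathcal H$ be $L^2(p_{\rm data})$ modulo constants, identified with the centered functions. A feature extractor with $p$ features defines an operator $Z:\mathbb R^p\to\mathcal H$. Let $V$ be its range and $P$ the orthogonal projection onto $V$. The least squares probe for a task $Y\in\mathcal H$ predicts $PY$. The population version of the metric of [5] is thus

$$
\mathrm{TD}(Z,Z';Y)=\|PY-P'Y\|^2,\qquad \mathrm{TD}(Z,Z'):=\sup_{\|Y\|\le1}\mathrm{TD}(Z,Z';Y)=\|P-P'\|^2 .
$$

For two $p$-dimensional spaces, $D_{CCA}=1-\operatorname{tr}(PP')/p$. A ridge probe predicts $P^\gamma Y$, where $P^\gamma=Z(Z^*Z+\gamma I)^{-1}Z^*$. Convergence of subspaces means norm convergence of their projections.

**Training.** In epoch $t$, *shuffled SGD* splits the $n$ training examples into minibatches. For each minibatch $\mathcal B$ it takes a step of size $\eta_t|\mathcal B|/n$ on the mean regularized loss of $\mathcal B$. The minibatches and their order are arbitrary but independent of the initialization, and we condition on them. Throughout,

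$$
\eta_t>0,\qquad\sum_t\eta_t=\infty,\qquad \sum_t\eta_t^2<\infty,\qquad \tau_t:=\sum_{s<t}\eta_s .
$$

**Neurons.** Let $z$ collect all parameters. Neuron $i$ of the chosen layer has coordinates $\theta_i\in\mathbb R^D$. Its activation $\varphi(\pi\theta_i;z)\in\mathcal H$ depends on them through a linear projection $\pi:\mathbb R^D\to\mathbb R^d$. We write $Z_t,V_t,P_t$ for the objects formed from the $p$ activations at epoch $t$.

For example, in a fully connected layer $\theta=(w,b)$ consists of the incoming and outgoing weights, and $\pi\theta=w$. Backpropagation shows that the gradient in $\theta_i$ is $\nabla U(\theta_i;z)$, where

$$
U(w,b;z)=\frac1n\sum_{a=1}^n\langle \delta_a(z),b\rangle\,\sigma(w\cdot x_a(z))+\kappa(|w|^2+|b|^2).
$$

Here $x_a(z)$ is the input to the layer, $\delta_a(z)$ is the backpropagated error, and $\kappa$ is the weight decay. The potential $U$ is the same for all neurons of the layer.

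We study a point $z^*$ at which the neurons form clusters $I_1,\dots,I_K$ of sizes $p_1,\dots,p_K$, with $\theta_i=c_k$ for $i\in I_k$. If the neurons live on a sphere, we use normal coordinates at $c_k$. We assume the following.

**(A1) Common field.** Near $z^*$ and for large $t$, an epoch is a map $z\mapsto z+\eta_tX(z)+O(\eta_t^2)$. It moves all neurons of a cluster by one map $T_t(\theta;z)=\theta-\eta_t\nabla U(\theta;z)+O(\eta_t^2)$. All these maps extend holomorphically, with the same bounds, to fixed complex neighborhoods.

**(A2) Stability.** The point $z^*$ lies on an analytic manifold $\mathcal M$ of zeros of $X$, along which the $\theta_i$, $U(\cdot\,;z)$ and $\varphi(\cdot\,;z)$ are constant. The eigenvalues of $DX(z^*)$ modulo the tangent space of $\mathcal M$ have negative real parts.

In the example, (A1) holds whenever the activations and the loss are analytic. Condition (A2) holds with $\mathcal M=\{z^*\}$ at every local minimum with positive definite Hessian.

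## 4 The Limit of the Representation

We define the slow modes (4.1), prove convergence to them (4.2), and then treat ridge probes (4.3). The proofs are in Appendix A.

### 4.1 Slow Modes

Fix a cluster with $p_k\ge2$ and put $H_k=\nabla^2U(c_k;z^*)$.

**(A3) Nonresonance.** The eigenvalues $0<\lambda_1\le\dots\le\lambda_D$ of $H_k$ satisfy $\langle\alpha,\lambda\rangle\ne\lambda_j$ for all $j$ and all $\alpha\in\mathbb N^D$ with $|\alpha|\ge2$. If $D>d$, then $\lambda_d<\lambda_{d+1}$ and $\pi$ is injective on the span of the first $d$ eigenvectors.

This condition holds for almost every positive definite matrix, and it allows repeated eigenvalues.

Put $\Lambda=\operatorname{diag}(\lambda_j)$. Poincaré's theorem [25, Ch. 5] states that an analytic vector field whose linear part is $-\Lambda$, with positive nonresonant $\lambda_j$, is analytically conjugate to that linear part. So there is a local analytic diffeomorphism $h$ with $h(0)=c_k$ that carries $\dot y=-\Lambda y$ to $\dot\theta=-\nabla U(\theta;z^*)$. It is unique once $Dh(0)$ is fixed to be an orthonormal eigenbasis.

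Define the **modes** $g_\alpha\in\mathcal H$ as the Taylor coefficients

$$
\varphi\big(\pi h(y,0);z^*\big)\sim\sum_{\alpha\in\mathbb N^d}y^\alpha g_\alpha,\qquad y\in\mathbb R^d .
$$

The **level** of $g_\alpha$ is $\sum_{j\le d}\alpha_j\lambda_j$. List the modes as $g_{k,1},g_{k,2},\dots$, with levels $0=E_{k,1}<E_{k,2}\le\cdots$, and put

$$
J_k(r)=\operatorname{span}\{g_{k,1},\dots,g_{k,r}\}.
$$

Call the cluster **closed** if $E_{k,p_k}<E_{k,p_k+1}$. If $\lambda_1,\dots,\lambda_d$ are linearly independent over $\mathbb Q$, the cluster is closed whatever its size. A cluster of one neuron needs only the mode $g_{k,1}=\varphi(\pi c_k;z^*)$ and counts as closed.

**(A4) Visibility.** The map $\varphi$ is $C^L$ into $\mathcal H$, where $L\lambda_1\ge E_{k,p_k}$ for each cluster with $p_k\ge2$. The modes of level at most $E_{k,p_k}$, taken over all $k$, are linearly independent.

Lemma 3 verifies the independence for first layers.

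### 4.2 Convergence Analysis

**Theorem 1.** *Assume (A1)–(A4). There is a neighborhood $\mathcal N$ of $z^*$ such that, for every sufficiently large $t_0$ and almost every state $z_{t_0}\in\mathcal N$, the space $V_t$ converges to a $p$-dimensional space $V_\infty$. This space contains the modes of cluster $k$ of level below $E_{k,p_k}$, for every $k$. It lies in the span of the modes listed in (A4). Moreover:*

*(a) If every cluster is closed, then*

$$
V_\infty=J_1(p_1)\oplus\dots\oplus J_K(p_K). \tag{1}
$$

*This space does not depend on $z_{t_0}$, the minibatches or the schedule.*

*(b) If some cluster is not closed, then each value of $V_\infty$ is attained only on a null set of states $z_{t_0}$.*

Two cases with $d=D=2$ illustrate the alternatives. Derivatives are taken in the coordinates $y$.

- If $\lambda=(1,\sqrt5)$, the levels are $0,1,2,\sqrt5,3,\dots$. Three merging neurons yield $\operatorname{span}\{\varphi,\partial_1\varphi,\partial_1^2\varphi\}$. A fourth adds $\partial_2\varphi$.
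- If $\lambda=(1,1)$, two merging neurons yield $\operatorname{span}\{\varphi,\xi\cdot\nabla\varphi\}$, and the seed chooses the direction $\xi$.

**Corollary 1.** *Consider a fully connected hidden layer of a network of any depth, with analytic activations and loss and an initialization that has a density. Suppose the learning rates avoid a certain finite set. Let $z^*$ be a local minimum with positive definite Hessian that satisfies (A3) and (A4). Take two independent runs. Almost surely on the event that both converge to $z^*$, up to permutations of neurons,*

$$
\lim_{t\to\infty}\mathrm{TD}(Z_t,Z_t')=0\quad\Longleftrightarrow\quad\text{every cluster is closed.}
$$

Minima with positive definite Hessian can have arbitrarily large clusters. In a two-layer network with square loss, fix the residuals, which fixes $U$. Place any number of neurons at nondegenerate local minima of $U$, and choose the labels that produce those residuals. The Hessian is then a positive semidefinite Gauss–Newton term plus the diagonal blocks $H_k$.

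Case (a) also controls softmax heads, provided the optimal logits on $V_\infty$ exist and are unique up to a common shift. Indeed, in converging orthonormal bases the convex risks converge pointwise, so their normalized minimizers converge. If the limiting logits almost surely have no ties, the classification disagreement $\mathrm{TD}_{cls}$ of [5] tends to zero.

### 4.3 Probes With Finite Precision

**Theorem 2.** *In the setting of Theorem 1, for almost every $z_{t_0}$, the singular values of $Z_t$ are the numbers $e^{-E_{k,r}\tau_t}$ with $r\le p_k$, up to factors bounded above and below as $t\to\infty$.*

*Let $E>0$ be different from every level, with $E<E_{k,p_k}$ for each cluster that is not closed. For $\gamma_t=e^{-2E\tau_t}$, the operator $P_t^{\gamma_t}$ converges in norm to the projection onto*

$$
\operatorname{span}\{g_{k,r}:\ r\le p_k,\ E_{k,r}<E\}.
$$

Let $N_k(E)$ be the number of modes of cluster $k$ of level below $E$. Once $p_k\ge N_k(E)$ for all $k$, the limit does not even depend on the cluster sizes. Counting lattice points in a simplex gives

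$$
N_k(E)\sim\frac{E^d}{d!\,\lambda_1\cdots\lambda_d}\quad(E\to\infty),\qquad\text{where } E=\frac{\log(1/\gamma_t)}{2\tau_t}.
$$

Thus a flatter potential leaves more features readable at a given precision. Longer training requires exponentially more precision to read the same features.

## 5 Training From Random Initialization

We now remove the hypothesis that training converges, for a two-layer model. The proofs are in Appendix B.

### 5.1 The Model

Inputs lie on the sphere $S^d$ with $d\ge1$, and $p_{\rm data}$ has a positive density. We use the 2-homogeneous parametrization of [16, 17]:

$$
f(x)=\frac1p\sum_{i=1}^p s_i|u_i|^2\sigma(w_i\cdot x),\qquad w_i=\frac{u_i}{|u_i|},\quad s_i=(-1)^i .
$$

The features are $\sigma(w_i\cdot x)$, and $\theta_i=(s_i,w_i)$ lies in $\Theta=\{\pm1\}\times S^d$. We assume that $\sigma$ is analytic and that none of its Gegenbauer coefficients on $S^d$ vanishes. Examples are tanh, softplus, GELU and SiLU with a fixed bias outside a countable set (Appendix A.4).

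The loss $\ell(\cdot,y)\ge0$ is analytic with positive second derivative, as are the square and logistic losses. Starting from independent $u_i\sim N(0,I_{d+1})$, we run shuffled SGD on $pF$, where

$$
F=\frac1n\sum_{a=1}^n\ell(f(x_a),y_a)+\frac1p\sum_{i=1}^p\kappa(\theta_i)|u_i|^2 .
$$

Here $\kappa>0$ is analytic on $\Theta$. Ordinary weight decay is the case of constant $\kappa$.

Put $\psi(s,w)=(s\,\sigma(w\cdot x_a))_{a\le n}$, $\mu=\frac1p\sum_i|u_i|^2\delta_{\theta_i}$ and $f_\mu=\int\psi\,d\mu$. With $R$ the empirical risk as a function of the $n$ predictions, the objective and the potential are

$$
F(\mu)=R(f_\mu)+\int\kappa\,d\mu,\qquad U_\mu(\theta)=\kappa(\theta)+\langle\nabla R(f_\mu),\psi(\theta)\rangle .
$$

The functional $F$ is convex on nonnegative measures and attains its minimum $F^*$. A measure is optimal exactly when $U_\mu\ge0$, with equality on its support. By strict convexity of $R$, all minimizers share one prediction vector $f^*$ and one potential $U^*$.

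Call the local minima $c_1,\dots,c_K$ of $U^*$ its **wells**. The problem is **nondegenerate** if:

- **(N1)** All critical points of $U^*$ are nondegenerate, and distinct wells have distinct directions $w$.
- **(N2)** The vectors $\psi(c)$ at the zeros $c$ of $U^*$ are linearly independent, and the optimal measure charges each zero.
- **(N3)** At each well, the Hessian eigenvalues are linearly independent over $\mathbb Q$.

**Proposition 1.** *Every such problem becomes nondegenerate after an analytic change of $\kappa$ that is arbitrarily small in $C^2$. In every dimension there are also nondegenerate problems with constant $\kappa$ and exactly one well of each sign.*

### 5.2 What Does the Seed Decide?

**Theorem 3.** *Suppose the problem is nondegenerate. There are $\nu_1,\dots,\nu_K>0$ with sum $1$ and the following property. For every $\varepsilon>0$ there are $p_0$ and $\delta>0$ such that, if $p\ge p_0$ and $\sum_t\eta_t^2\le\delta$, then with probability at least $1-\varepsilon$:*

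1. *every $\theta_i$ converges to a well;*
2. *the number $p_k$ of neurons that converge to $c_k$ satisfies $|p_k/p-\nu_k|\le\varepsilon$;*
3. *$V_t\to J_1(p_1)\oplus\dots\oplus J_K(p_K)$.*

*Moreover, $\bigcup_rJ_k(r)$ is dense in $\mathcal H$ for each $k$.*

The spaces $J_k(r)$ are determined by the training problem. A run only decides how far to go along each of $K$ fixed lists of features.

**Corollary 2.** *Take two runs of width $p$ as in Theorem 3, with $\varepsilon<\min_k\nu_k$. Their minibatches and schedules may differ. Put $J=\bigoplus_kJ_k(\min(p_k,p_k'))$. With probability at least $1-2\varepsilon$, the following hold as $t\to\infty$.*

*(i) Exactly $\dim J\ge(1-K\varepsilon)p$ canonical correlations tend to $1$. Hence $\lim D_{CCA}\le K\varepsilon$.*

*(ii) If $p_k=p_k'$ for all $k$, then $\mathrm{TD}(Z_t,Z_t')\to0$. The counts always agree if there is one well of each sign.*

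*(iii) Fix $E>0$ that is not a level, and let $p$ be large enough in terms of $E$. If each run uses its ridge parameter $e^{-2E\tau_t}$, the two probes agree in the limit, uniformly over $\|Y\|\le1$.*

*(iv) For every task $Y$, both limiting probe errors and $\lim\mathrm{TD}(Z_t,Z_t';Y)$ are at most $\operatorname{dist}(Y,J)^2$. This bound tends to $0$ as $p\to\infty$.*

Part (iv) includes labels finer than the upstream ones. The limiting network has $K$ distinct neurons however wide it is, yet the limit of its feature space approximates every task as the width grows.

### 5.3 Why ReLU Is Different

**Proposition 2.** *In the model of Section 5.1, take instead $\sigma=\mathrm{ReLU}$, with constant $\kappa$. Let $z^*$ be a global minimizer of $F$ over measures, with clusters of positive mass and sizes $p_k\le d+1$. Suppose that the vectors $\psi(c_k)$ are linearly independent, that the cluster directions are pairwise non-parallel, and that none of them is orthogonal to a training input.*

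*Then (A1)–(A4) hold and $H_k=\kappa I$. Case (b) of Theorem 1 occurs exactly when $2\le p_k\le d$ for some $k$.*

A curved activation can separate the contraction rates, and this separation erases the seed. ReLU has no curvature away from its kink. Two ReLU runs can therefore converge to the same network while their TD converges to a positive number.

## 6 Conclusion and Future Work

Under nondegeneracy conditions, we identified the feature space that a probe sees when neurons merge under shuffled SGD. TD robustness in the limit is then decided by the cluster sizes and the spectra of the matrices $H_k$.

Several questions remain open. Our width threshold and training time are not quantitative. For deep networks we assume convergence to a suitable minimum. For constant $\kappa$, we have not shown that almost every training set is nondegenerate. Momentum, constant learning rates and ReLU minimizers on kinks are not covered, so the theorems do not apply directly to the ResNet experiments of [5].

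## Broader Impact

This work is theoretical. It shows that nearly identical weights need not give nearly identical downstream behavior, which matters when one pretrained model is substituted for another.

## A Asymptotic Limits of the Feature Space

Constants $c,C>0$ may change from line to line. In A.1–A.3 we shift the clock so that $\tau_{t_0}=0$, which changes only constant factors. We take $\epsilon$ small and $t_0$ so large that $\sum_{t\ge t_0}\eta_t^2\le\epsilon$.

### A.1 Lemmas for Theorem 1

Choose analytic coordinates $z=(a,b)$ centered at $z^*$ in which $\mathcal M=\{b=0\}$. Put $\beta_t=\eta_t|b_t|+\eta_t^2$.

**Lemma 1.** *For every complex $z_{t_0}$ with $|z_{t_0}|<\epsilon$, we have $|z_t|\le C\epsilon$ and $\sum_{t\ge t_0}\beta_t\le C\epsilon$. Moreover, $a_t$ converges and $b_t\to0$.*

*Proof.* By (A2), $X=(O(|b|),\,-Bb+O(|z||b|))$, where the spectrum of $B$ lies in the open right half-plane. Use a Hermitian norm in which $\operatorname{Re}\langle Bb,b\rangle$ is positive definite. While $z_t$ is small,

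$$
|b_{t+1}|\le(1-c\eta_t)|b_t|+C\eta_t^2,\qquad |a_{t+1}-a_t|\le C\beta_t .
$$

Summing gives $|b_t|+c\sum_{t_0\le s<t}\eta_s|b_s|\le C\epsilon$, and then $|a_t|\le C\epsilon$. By induction these bounds hold for all $t$, and $a_t$ converges. The sequence $|b_t|$ decreases up to summable errors, so it converges. Its limit is $0$ because $\sum\eta_t=\infty$. ∎

The next lemma is the main step. The motion of a cluster as a whole, and the minibatch noise, can be far larger than the gaps between its neurons. We absorb both into a moving chart that all the neurons share.

**Lemma 2.** *Fix a reference neuron in each cluster with $p_k\ge2$. For $|z_{t_0}|<\epsilon$ and large $t$, the neurons of the cluster satisfy*

$$
\theta_i(t)=h_t\big(e^{-\tau_t\Lambda}\xi_i(t)\big),\qquad \xi_i(t)\to\xi_i .
$$

*Here $h_t$ is holomorphic and independent of $i$, and $h_t\to h$ uniformly on a complex neighborhood of $0$. The reference neuron has $\xi_i(t)=0$. The map from $z_{t_0}$ to the limits $\xi_i$ of all non-reference neurons is a real analytic submersion on the real ball $\mathcal N=\{|z_{t_0}|<\epsilon/2\}$.*

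*Proof.* **Step 1: relative coordinates.** Give the reference neuron the index $1$. Put $\chi(u)=h^{-1}(c_k+u)$ and $y_i(t)=\chi(\theta_i(t)-\theta_1(t))$. Differences from the reference neuron evolve by the map

$$
u\mapsto T_t(\theta_1(t)+u;z_t)-T_t(\theta_1(t);z_t).
$$

This map fixes $0$. By (A1) and (A2), it equals $u-\eta_t\nabla U(c_k+u;z^*)+O(\beta_t)$ on a fixed complex ball. Conjugating by $\chi$ and applying the Schwarz lemma, we get

$$
y_i(t+1)=S_t(y_i(t)),\qquad S_t(y)=e^{-\eta_t\Lambda}y+O(\beta_t|y|).
$$

Lemma 1 now gives

$$
|y_i(t)|\le C\epsilon\, e^{-\lambda_1\tau_t}. \tag{2}
$$

**Step 2: action on polynomials.** Fix $N\ge1$ with $(N+1)\lambda_1\ge\lambda_D$. For a polynomial $Q$ of degree at most $N$ with $Q(0)=0$, let $\mathcal K_tQ$ be the Taylor polynomial of degree $N$ of $Q\circ S_t$. The function $Q\circ S_t-Q\circ e^{-\eta_t\Lambda}$ is holomorphic and of size $O(\beta_t\|Q\|)$. By Cauchy's estimates, in the monomial basis,

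$$
\mathcal K_t=\operatorname{diag}\big(e^{-\eta_t\langle\alpha,\lambda\rangle}\big)+O(\beta_t),\qquad |Q(S_t(y))-\mathcal K_tQ(y)|\le C\beta_t\|Q\|\,|y|^{N+1}. \tag{3}
$$

**Step 3: moving coordinates.** Fix $j\le D$. We construct polynomials $Q_t$ that converge to the coordinate function $y^{(j)}$ and satisfy

$$
Q_t=e^{\eta_t\lambda_j}\mathcal K_tQ_{t+1}. \tag{4}
$$

Put $\omega_\alpha=\langle\alpha,\lambda\rangle-\lambda_j$, and write $e^{\eta_t\lambda_j}\mathcal K_t=\operatorname{diag}(e^{-\eta_t\omega_\alpha})+\mathcal E_t$, so that $\|\mathcal E_t\|\le C\beta_t$. Following Levinson's method, consider these equations for the coefficients:

$$
(Q_t-y^{(j)})_\alpha=
\begin{cases}
\displaystyle\sum_{s\ge t}e^{-\omega_\alpha(\tau_s-\tau_t)}(\mathcal E_sQ_{s+1})_\alpha,&\omega_\alpha\ge0,\\[3mm]
\displaystyle-\sum_{t_0\le s<t}e^{-\omega_\alpha(\tau_s-\tau_t)}(\mathcal E_sQ_{s+1})_\alpha,&\omega_\alpha<0 .
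\end{cases}
$$

Every exponential here is at most $1$. The right side is therefore an operator of norm at most $C\epsilon$ on bounded sequences. Its Neumann series gives a solution with $Q_t=y^{(j)}+O(\epsilon)$. Subtracting $e^{-\eta_t\omega_\alpha}$ times the equation at $t+1$ from the equation at $t$ yields (4). Since $\tau_t\to\infty$, dominated convergence gives $Q_t\to y^{(j)}$.

**Step 4: the limits.** Let $\Gamma_t$ be the polynomial map whose $D$ components were just constructed. Then $\Gamma_t(0)=0$ and $\Gamma_t\to\mathrm{id}$. Put $\xi_i(t)=e^{\tau_t\Lambda}\Gamma_t(y_i(t))$. By (2)–(4),

$$
|\xi_i(t+1)-\xi_i(t)|\le C\beta_te^{\lambda_D\tau_t}|y_i(t)|^{N+1}\le C\beta_t\epsilon^{N+1}.
$$

So $\xi_i(t)$ converges. The stated formula holds with $h_t=\theta_1(t)+\chi^{-1}\circ\Gamma_t^{-1}$, which tends to $h$.

**Step 5: submersion.** Each series above has uniformly bounded partial sums that are holomorphic in $z_{t_0}$. By Montel's theorem $\xi_i$ is holomorphic in $z_{t_0}$, and it is real at real points. Uniformly on the complex $\epsilon$-ball,

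$$
\xi_i=Dh(0)^{-1}\big(\theta_i(t_0)-\theta_1(t_0)\big)+O(\epsilon^2).
$$

The main terms, taken over all non-reference neurons of all clusters, have surjective derivative at $z^*$. By Cauchy's estimate, the error has derivative $O(\epsilon)$ on $\mathcal N$. For small $\epsilon$, the derivative is therefore surjective throughout $\mathcal N$. ∎

### A.2 Proof of Theorem 1

The activation of a one-neuron cluster converges to its mode, by Lemma 1. Fix a cluster of size $q=p_k\ge2$, number its neurons $1,\dots,q$, and drop the index $k$.

**Removing the fast coordinates.** Put $W_t(y)=\pi h_t(y,0)$ for $y\in\mathbb R^d$, and $\Lambda_0=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. By (A3), for large $t$ the maps $W_t$ have uniformly Lipschitz inverses on a fixed neighborhood of $\pi c_k$. If $D>d$, discarding the last $D-d$ coordinates in Lemma 2 changes $\pi\theta_i(t)$ by $O(e^{-\lambda_{d+1}\tau_t})=o(e^{-\lambda_d\tau_t})$. Hence

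$$
\pi\theta_i(t)=W_t\big(e^{-\tau_t\Lambda_0}\zeta_i(t)\big),\qquad\zeta_i(t)\to\zeta_i,
$$

where $\zeta_i$ consists of the first $d$ coordinates of $\xi_i$.

**Expansion in modes.** The maps $\varphi(W_t(\cdot);z_t)$ converge in $C^L$ to $\varphi(\pi h(\cdot,0);z^*)$. Let $\alpha_r$ be the multi-index of the $r$-th mode, and let $\bar q\ge q$ be the number of modes of level at most $E_q$. Since $L\lambda_1\ge E_q$, Taylor's theorem gives

$$
\varphi(\pi\theta_i(t);z_t)=\sum_{r\le\bar q}e^{-E_r\tau_t}\,\zeta_i(t)^{\alpha_r}\,g_r(t)+o(e^{-E_q\tau_t}). \tag{5}
$$

The coefficients $g_r(t)$ tend to $g_r$ and do not depend on $i$.

**General position.** Let $a_r(t)$ be the row $(\zeta_i(t)^{\alpha_r})_{i\le q}$, and let $A_t$ be the matrix with rows $a_1(t),\dots,a_q(t)$. Write $a_r$ and $A$ for their limits. Since $\zeta_1=0$ and $\alpha_1=0$,

$$
\det A=\det(\zeta_i^{\alpha_r})_{2\le r,i\le q}.
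$$

The terms of the Leibniz expansion are distinct monomials, so this is a nonzero polynomial in $\zeta_2,\dots,\zeta_q$. Preimages of null sets under submersions are null. Hence $A$ is invertible for almost every $z_{t_0}\in\mathcal N$.

**The limit.** Let $Z_t$ denote for the moment the feature operator of this cluster. Put $\Sigma_t=\operatorname{diag}(e^{-E_r\tau_t})_{r\le q}$ and $G_t=Z_tA_t^{-1}\Sigma_t^{-1}$. By (5), column $r$ of $G_t$ is

$$
g_r(t)+e^{-(E_q-E_r)\tau_t}\sum_{q<s\le\bar q}\big(a_s(t)A_t^{-1}\big)_r\,g_s(t)+o(1).
$$

It tends to $g_r$ if $E_r<E_q$. If $E_r=E_q$, it tends to

$$
g_r+\sum_{q<s\le\bar q}(a_sA^{-1})_r\,g_s. \tag{6}
$$

Combining the clusters, with block diagonal $\Sigma_t$ and $A_t$, we obtain

$$
Z_t=G_t\Sigma_tA_t,\qquad G_t\to G,\qquad A_t\to A. \tag{7}
$$

Here $A$ is invertible, and $G$ is injective by (A4). Thus $P_t=G_t(G_t^*G_t)^{-1}G_t^*$ converges to the projection onto the range of $G$. This proves the first assertions. For a closed cluster the sum in (6) is empty, which proves (a).

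For (b), suppose $\bar q>q$ in some cluster. By (A4) and (6), the space $V_\infty$ is the graph of a linear map over the span of the $g_{k,r}$ with $r\le p_k$. It therefore determines the number $(a_{q+1}A^{-1})_q$. By Cramer's rule this number is $\det A'/\det A$, where $A'$ is $A$ with row $a_q$ replaced by $a_{q+1}$.

These two determinants are nonzero polynomials with no monomial in common. So for each real $v$, the polynomial $\det A'-v\det A$ is nonzero, and it vanishes only for a null set of $z_{t_0}$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* The claim about singular values follows from (7), since the singular values of $G_t$ and $A_t$ are eventually bounded above and below. Equation (7) also gives

$$
P_t^{\gamma_t}=G_t(G_t^*G_t+\Omega_t)^{-1}G_t^*,\qquad\Omega_t=\gamma_t\Sigma_t^{-1}(A_tA_t^\top)^{-1}\Sigma_t^{-1}.
$$

In the positive semidefinite order, $\Omega_t$ lies between two constant multiples of $\operatorname{diag}(e^{2(E_{k,r}-E)\tau_t})$. These entries tend to $0$ for $E_{k,r}<E$ and to $\infty$ otherwise.

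Replace $\Omega_t$ by either bound. By the Schur complement formula, the inverse then tends to the inverse of the block of $G^*G$ with levels below $E$, padded with zeros. Inversion reverses the order, so $(G_t^*G_t+\Omega_t)^{-1}$ has the same limit. By the hypothesis on $E$, the corresponding columns of $G$ are the modes themselves. ∎

*Corollary 1.* Each minibatch step is an analytic map. Its Jacobian determinant at the origin is a nonzero polynomial in the learning rate. Exclude the roots of these polynomials, over the finitely many possible minibatches. Then every step is a local diffeomorphism almost everywhere, so $z_t$ has a density for every $t$.

A run that converges to $z^*$ lies in $\mathcal N$ at all large times, and almost surely it avoids the exceptional sets of Theorem 1. In case (a) the two limits agree. In case (b), conditionally on the second run, the first has the same limit with probability zero. ∎

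### A.4 Independence and Completeness of the Modes

**Lemma 3.** *Let $\varphi(w)=\sigma(w\cdot x)$ with $\sigma$ analytic, and let $w_1,\dots,w_K$ be distinct.*

*(a) Under the assumptions on $\sigma$ and $p_{\rm data}$ in Section 5.1, with $w_k\in S^d$, all modes at these points are linearly independent. The modes at any one point span a dense subspace of $\mathcal H$.*

*(b) Independence also holds for $w_k\in\mathbb R^d$ nonzero and pairwise non-parallel, if $\sigma$ is not a polynomial and $p_{\rm data}$ has compact support with nonempty interior.*

*Proof.* Modes are partial derivatives of $\varphi$ in local charts. A nontrivial relation among them gives a nonzero distribution $\mathcal T$ in the variable $w$, supported on $\{w_k\}$, such that $\mathcal T[\sigma(w\cdot x)]$ is almost surely constant in $x$. By analyticity it is constant everywhere.

(a) By the Funk–Hecke formula, the kernel $\sigma(w\cdot x)$ acts on spherical harmonics of each degree as multiplication by a nonzero number. So $\mathcal T$ annihilates all harmonics of positive degree and is a multiple of the uniform measure. This contradicts its finite support.

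Next, let a centered $Y$ be orthogonal to all modes at $w_k$. The analytic function $w\mapsto\mathbb E[Y\sigma(w\cdot x)]$ vanishes to infinite order at $w_k$, hence everywhere. By Funk–Hecke, the measure $Yp_{\rm data}$ annihilates all harmonics. So $Y=0$.

(b) Expanding at $x=0$ shows that $\mathcal T$ annihilates all homogeneous polynomials of infinitely many degrees. Choose a homogeneous polynomial $Q$ with $Q(w_1)\ne0$ that vanishes at the other $w_k$ to an order exceeding that of $\mathcal T$. Choose a linear form $l$ with $l(w_1)=1$.

For each monomial $M$, the quantity $\mathcal T[QMl^j]$ is a polynomial in $j$ with infinitely many zeros. So it vanishes at $j=0$. Since $Q(w_1)\ne0$, the part of $\mathcal T$ at $w_1$ is zero. The same holds at each $w_k$, a contradiction. ∎

We also justify the examples of Section 5.1. Each is an analytic $\sigma_0$ whose second derivative is integrable and nonzero. As a function of $b$, a Gegenbauer coefficient of $\sigma_0(\cdot+b)$ is analytic. Its second derivative is the convolution of $\sigma_0''$ with a nonzero compactly supported function, and taking Fourier transforms shows that this is not identically zero. So each coefficient vanishes for only countably many $b$.

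## B Two-Layer Networks

Write $q_i=|u_i|^2$ and $\Delta(\mu)=F(\mu)-F^*$. Use the norm $\|u\|^2=\frac1p\sum_i|u_i|^2=\mu(\Theta)$. In this norm the gradient of $F$ has components $|u_i|\,(2U_\mu(\theta_i)w_i+\nabla U_\mu(\theta_i))$, and its squared norm is

$$
\mathcal D(\mu)=\int\big(4U_\mu^2+|\nabla U_\mu|^2\big)\,d\mu .
$$

Sublevel sets of $F$ are bounded, since $\kappa>0$. On bounded sets, the gradients of $F$ and of all minibatch losses are bounded and Lipschitz, uniformly in $p$. An epoch there is $u\mapsto u-\eta_t\nabla F(u)+O(\eta_t^2)$, and each neuron obeys

$$
\theta_i\mapsto\theta_i-\eta_t\nabla U_\mu(\theta_i)+O(\eta_t^2),\qquad q_i\mapsto q_i\big(1-4\eta_tU_\mu(\theta_i)+O(\eta_t^2)\big). \tag{8}
$$

The *infinite-width flow* is the gradient flow of $F$ on the $L^2$ space of the initialization law, with each sign having probability $1/2$. We write $\mu_\tau$ for its measure on $\Theta$. Its particles obey $\dot\theta=-\nabla U_{\mu_\tau}(\theta)$ and $\dot q=-4U_{\mu_\tau}(\theta)q$.

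### B.1 Lemmas for Theorem 3

In B.1 and B.2 the problem is nondegenerate. The first lemma is a form of the sharpness inequality of [17].

**Lemma 4.** *If $\Delta=\Delta(\mu)$ is small enough, then $|f_\mu-f^*|^2\le C\Delta$ and $c\Delta\le\mathcal D(\mu)\le C\Delta$.*

*Proof.* We have

$$
\Delta=\int U^*d\mu+R(f_\mu)-R(f^*)-\langle\nabla R(f^*),f_\mu-f^*\rangle .
$$

Hence $\int U^*d\mu+|f_\mu-f^*|^2\le C\Delta$, and $U=U_\mu$ is within $C\sqrt\Delta$ of $U^*$ in $C^2$. Since $(U^*)^2+|\nabla U^*|^2\le CU^*$, we get $\mathcal D\le C\Delta$.

Let $m_k>0$ be the optimal mass at a zero $c_k$ of $U^*$. Take disjoint small balls $B_k$ around the zeros, on which $U^*$ is strongly convex. Let $B_0$ be the complement of their union, and put $\tilde m_k=\mu(B_k)$. Then

$$
\mu(B_0)+\sum_k\int_{B_k}\operatorname{dist}(\theta,c_k)^2d\mu\le C\Delta .
$$

It follows that $|\sum_k(\tilde m_k-m_k)\psi(c_k)|\le C\sqrt\Delta$. By (N2), $|\tilde m_k-m_k|\le C\sqrt\Delta$.

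For small $\Delta$, we have $U\ge c$ on $B_0$, and $U$ is convex on each ball $B_k$. In particular $U(\theta)-U(c_k)\le|\nabla U(\theta)|\operatorname{dist}(\theta,c_k)$ there. Convexity of $F$ and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\Delta&\le\int U\,d\mu-\sum_km_kU(c_k)\\
&=\int_{B_0}U\,d\mu+\sum_k\Big[\frac{m_k}{\tilde m_k}\int_{B_k}(U-U(c_k))\,d\mu+\Big(1-\frac{m_k}{\tilde m_k}\Big)\int_{B_k}U\,d\mu\Big]\\
&\le C\mathcal D+C\sqrt{\mathcal D\Delta}.
\end{aligned}
$$

Thus $\Delta\le C\mathcal D$. ∎

**Lemma 5.** *Suppose $\theta_{t+1}=\theta_t-\eta_t\nabla U^*(\theta_t)+O(\beta_t)$, where $\eta_t^2\le\beta_t\le C\eta_t$ and $\sum\beta_t<\infty$. Then $\theta_t$ converges to a critical point of $U^*$. Moreover, there is $r_0>0$ such that, if $\theta_{t_1}$ is within $r_0$ of a well and $\sum_{t\ge t_1}\beta_t$ is small enough, then the limit is that well.*

*Proof.* We have $U^*(\theta_{t+1})\le U^*(\theta_t)-\eta_t|\nabla U^*(\theta_t)|^2+C\beta_t$, so $\sum\eta_t|\nabla U^*(\theta_t)|^2<\infty$. The gradient changes by $O(\eta_t)$ per step and $\sum\eta_t=\infty$, so the gradient tends to $0$. The critical points are isolated and the steps vanish, so $\theta_t$ converges.

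Within a small distance $2r_0$ of a well, the distance to the well obeys $d_{t+1}\le(1-c\eta_t)d_t+C\beta_t$. This gives the second claim. ∎

The next lemma is the usual cone argument for avoiding saddles; compare [26].

**Lemma 6.** *Let $\Psi_t=\mathrm{id}+\eta_tX+o(\eta_t)$ in $C^1$ near a zero $z^*$ of $X$. Suppose $DX(z^*)$ has an eigenvalue with positive real part. Then there is an open ball around $z^*$ such that, for each large $t$, the states at time $t$ whose orbits remain in the ball form a null set.*

*Proof.* Split the space into the spectral subspaces of $DX(z^*)$ with positive and with nonpositive real parts. Choose inner products in which $\langle DX(z^*)v,v\rangle$ is at least $4c|v|^2$ on the first and at most $c|v|^2$ on the second.

Let $v_t=(v_t^+,v_t^-)$ be the difference of two orbits in a small ball. For large $t$, if $|v_t^+|\ge|v_t^-|$, then

$$
|v_{t+1}^+|\ge(1+3c\eta_t)|v_t^+|\ge|v_{t+1}^-|.
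$$

A nonzero difference in this cone stays in it and grows without bound. So the set in question lies in a Lipschitz graph over the second subspace, and is null. ∎

**Lemma 7.** *The infinite-width flow satisfies $\Delta(\mu_\tau)\to0$. Almost every particle converges to a well, and each well $c_k$ attracts a fraction $\nu_k>0$ of the particles.*

*Proof.* Let $F_\infty=\lim F(\mu_\tau)$. Given $\mu$, Carathéodory's theorem provides a measure with at most $n+2$ atoms and the same integrals of $\psi$, $\kappa$ and $4U_\mu^2+|\nabla U_\mu|^2$. This measure has the same $F$, $U$ and $\mathcal D$ as $\mu$.

The function $\tilde F(r,\theta)=F(\sum_{j\le n+2}r_j^2\delta_{\theta_j})$ is analytic and proper, and $|\nabla\tilde F|^2\le C\mathcal D$ on its sublevel sets. Łojasiewicz's inequality [27] states that near any point $v$, an analytic function satisfies $|\tilde F-\tilde F(v)|^\vartheta\le C|\nabla\tilde F|$ for some $\vartheta<1$. Covering the compact set $\{\tilde F=F_\infty\}$, we obtain

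$$
(F(\mu_\tau)-F_\infty)^\vartheta\le C\sqrt{\mathcal D(\mu_\tau)}
$$

for large $\tau$. Since $\frac{d}{d\tau}F=-\mathcal D$, this implies $\int^\infty\sqrt{\mathcal D}\,d\tau<\infty$. So the flow converges in $L^2$. Its limit has $\mathcal D=0$, and the potentials converge in $C^2$ to some $U_\infty$.

We now argue as in [16]. If $\min U_\infty<0$, choose a regular value $-c\in(\min U_\infty,0)$. At large times the set $\{U_\infty\le-c\}$ is forward invariant, and $U_{\mu_\tau}\le-c/2$ on it. It has positive mass because $\mu_\tau$ has full support. That mass then grows exponentially, which is impossible. So $U_\infty\ge0$. As $\mathcal D=0$ at the limit, $U_\infty$ vanishes on the support of the limit measure, which is therefore optimal.

By Lemma 4, $f_{\mu_\tau}\to f^*$ exponentially fast. Sample the particle flow at time increments $1/t$. By Lemma 5, every particle converges to a critical point. The flow maps are diffeomorphisms, so by Lemma 6 and (N1) the limit is a well for almost every particle. Finally, at a late time each well attracts a ball, by Lemma 5. The preimage of that ball at time $0$ is open and nonempty. ∎

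**Lemma 8.** *Let $z^*=(q_i,\theta_i)_{i\le p}$ represent the optimal measure, with every $\theta_i$ at a well. Then (A1)–(A4) hold at $z^*$, and every cluster is closed.*

*Proof.* A minibatch step of size $\eta$, with minibatch potential $U_{\mathcal B}$, sends $u_i$ to $|u_i|v$, where $v=(1-2\eta U_{\mathcal B}(\theta_i))w_i-\eta\nabla U_{\mathcal B}(\theta_i)$. So it sends $(q_i,w_i)$ to $(q_i|v|^2,v/|v|)$. This is analytic in $(\eta,z)$ for small $\eta$, also across $q_i=0$. It moves all directions of a cluster by one map. Composing the steps of an epoch gives (A1).

Here $D=d$. Condition (N3) gives (A3) and shows that every cluster is closed. Lemma 3(a) and (N1) give (A4).

For (A2), define $\mathcal M$ by fixing every $\theta_i$, setting $q_i=0$ at wells where $U^*>0$, and requiring $\frac1p\sum_{i\in I_k}q_i=m_k$ at the zeros of $U^*$. Linearize $X=(-4q_iU_\mu(\theta_i),-\nabla U_\mu(\theta_i))_i$ at $z^*$. The linearization is block triangular, with three blocks.

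First, at a well with $U^*(c_k)>0$ we have $\delta\dot q_i=-4U^*(c_k)\delta q_i$, which is stable.

Second, restrict to the invariant subspace on which these $\delta q_i$ vanish. At each zero of $U^*$ put

$$
a_k=\frac1p\sum_{i\in I_k}\delta q_i,\qquad b_k=\frac1{pm_k}\sum_{i\in I_k}q_i\,\delta\theta_i .
$$

Then $\delta f=\sum_k(a_k\psi(c_k)+m_kD\psi(c_k)b_k)$. These variables obey $\dot a_k=-4m_k\partial_{a_k}\mathcal Q$ and $\dot b_k=-m_k^{-1}\nabla_{b_k}\mathcal Q$, where

$$
\mathcal Q=\tfrac12\,\delta f^\top\nabla^2R(f^*)\,\delta f+\tfrac12\sum_km_k\,b_k^\top H_kb_k .
$$

By (N1) and (N2), $\mathcal Q$ is positive definite. So this block is stable.

Third, when also $a=b=0$, we have $\delta f=0$. Then $\delta\dot\theta_i=-H_k\delta\theta_i$, which is stable. The remaining directions $\delta q$ are tangent to $\mathcal M$. ∎

### B.2 Proofs of Theorem 3 and Corollary 2

**A finite initial phase.** Fix a small $\varepsilon'>0$. By Lemma 7 there is $T$ such that $\Delta(\mu_\tau)\le\varepsilon'$ for $\tau\ge T$, and such that for each $k$ a fraction at least $\nu_k-\varepsilon'$ of the particles stays within $r_0/2$ of $c_k$ from time $T$ on. Let $t_1$ be the first epoch with $\tau_{t_1}\ge T$.

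Let $\bar u_i(\tau)$ be the infinite-width particle started at $u_i(0)$. These particles are independent, and $|\bar u_i(\tau)|\le C_T|u_i(0)|$ on $[0,T+1]$. By the law of large numbers, their prediction vector and objective value converge in mean square to those of $\mu_\tau$, at a rate uniform on this interval. Thus $\bar u$ solves the width-$p$ gradient flow up to an integrated error that vanishes in probability. Grönwall's inequality gives

$$
\max_{t\le t_1}\|u(t)-\bar u(\tau_t)\|\le o_{\mathbb P}(1)+C_T\delta\qquad(p\to\infty).
$$

The two potentials are then close in $C^2$. A second application of Grönwall's inequality, to (8), shows that the directions are close uniformly in $i$.

So for large $p$ and small $\delta$, the following event has probability at least $1-\varepsilon$. The iterates stay in a fixed ball up to time $t_1$, we have $\Delta_{t_1}\le2\varepsilon'$, and for each $k$ at least $(\nu_k-2\varepsilon')p$ neurons are within $r_0$ of $c_k$. We work on this event.

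**Convergence of the parameters.** By Lemma 4 and the Lipschitz bound on $\nabla F$, while $\Delta_t$ is small,

$$
\Delta_{t+1}\le(1-2c\eta_t)\Delta_t+C\eta_t^2\sqrt{\Delta_t}+C\eta_t^4 .
$$

Hence $\sqrt{\Delta_{t+1}}\le(1-c\eta_t)\sqrt{\Delta_t}+C\eta_t^2$. As in Lemma 1, $\Delta_t$ stays small and tends to $0$, and $\beta_t=\eta_t\sqrt{\Delta_t}+\eta_t^2$ satisfies

$$
\sum_{t\ge t_1}\beta_t\le C(\sqrt{\varepsilon'}+\delta).
$$

By (8) and Lemmas 4 and 5, each $\theta_i$ converges to a critical point of $U^*$. For small $\varepsilon'$ and $\delta$, Lemma 5 also gives $p_k/p\ge\nu_k-2\varepsilon'$ for all $k$. Since the $\nu_k$ sum to $1$, this yields claim 2 once $2K\varepsilon'\le\varepsilon$.

Because $U^*\ge0$, (8) gives $q_i(t+1)\le(1+C\beta_t)q_i(t)$, so each $q_i$ converges. Thus $z_t$ converges to a zero $z_\infty$ of $X$ that represents the optimal measure.

**Removing null sets.** All iterates lie in a fixed ball, on which every minibatch step is bi-Lipschitz when $\delta$ is small. So the initializations in our event that reach a given null set at a given time form a null set.

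Suppose some $\theta_i$ converges to a critical point that is not a well. There $U^*>0$, so $q_i=0$ at $z_\infty$. When $q_i=0$, no other component of $X$ depends on $\theta_i$. Hence the spectrum of $DX(z_\infty)$ contains that of $-\nabla^2U^*(\theta_i)$, which includes a positive number. The set of all such $z_\infty$ is covered by countably many balls from Lemma 6. So this case has probability zero, which proves claim 1.

The remaining possible limits satisfy Lemma 8. For each assignment of neurons to wells, cover them by countably many of the neighborhoods in Theorem 1. The orbit eventually stays in one of these, and almost surely it avoids all the exceptional null sets. Theorem 1(a) gives claim 3. The density statement is Lemma 3(a). ∎

*Proof of Corollary 2.* The modes are linearly independent, so the two limit spaces intersect exactly in $J$. Also $\min(p_k,p_k')\ge(\nu_k-\varepsilon)p$. This proves (i).

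Part (ii) follows from claim 3 and the fact that the signs never change. Part (iii) is Theorem 2, applied in the same neighborhoods, once $(\nu_k-\varepsilon)p\ge N_k(E)$ for all $k$.

For (iv), both limiting projections $P,P'$ fix $J$. So $(P-P')Y=(P-P')(Y-P_JY)$ and $(I-P)Y=(I-P)(Y-P_JY)$, and likewise for $P'$. These operators have norm at most $1$. The bound tends to $0$ by Lemma 3(a). ∎

### B.3 Proofs of Propositions 1 and 2

*Proposition 1.* By Carathéodory's theorem there is an optimal measure with finite support. Take one whose support $\mathcal A$ is smallest. The vectors $\psi(c)$ for $c\in\mathcal A$ are then independent. Otherwise, moving the masses along a linear relation would preserve $f$, preserve $F$ by optimality, and eventually remove an atom.

View $\Theta$ as a subset of $\mathbb R^{d+2}$, and put

$$
\tilde U=U^*+l(\theta)\prod_{c\in\mathcal A}|\theta-c|^2,
$$

where $l$ is a small affine function that is positive on $\Theta$. Then $\tilde U\ge0$, its zero set is $\mathcal A$, and these zeros are nondegenerate. At any other point, varying $l$ moves $\nabla\tilde U$ in every tangent direction. By parametric transversality, all critical points are nondegenerate for almost every $l$.

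Next add small polynomials whose values and gradients vanish on $\mathcal A$. By Hermite interpolation, we can first move the wells outside $\mathcal A$, and then adjust the Hessians at all wells independently. Two points of $\mathcal A$ cannot share a direction, since their vectors $\psi$ are independent. So we can arrange (N1) and (N3).

With $\tilde\kappa=\kappa+\tilde U-U^*$, the same measure is optimal and has potential $\tilde U$. Thus (N2) holds too.

For the second claim, take $\sigma=\exp$, whose Gegenbauer coefficients are positive. Use the square loss, labels equal to $1$, a small constant $\kappa$, and the $2d$ inputs $\sqrt{1-a_j}\,\mathbf e_0\pm\sqrt{a_j}\,\mathbf e_j$.

At $a=0$ we have $U^*=\kappa(1-s\,e^{w\cdot\mathbf e_0-1})$. Its wells are $(+,\mathbf e_0)$ and $(-,-\mathbf e_0)$, and (N1) and (N2) hold. All of this persists for small $a$, by continuity and reflection symmetry.

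At either well the Hessian is diagonal. Its entries are analytic in $a$ and have the form $\lambda_j=\Lambda_*(a)+\rho a_j+O(|a|^2)$, where $\Lambda_*(a)$ does not depend on $j$, $\Lambda_*(0)>0$ and $\rho\ne0$. An integer relation $\sum_j n_j\lambda_j\equiv0$ would force $\sum_jn_j=0$, and then $n_j=0$ for all $j$. So each nontrivial relation holds only on a null set, and (N3) holds for almost every small $a$. ∎

*Proposition 2.* Near $z^*$ the activation patterns on the training set are constant, so the training dynamics is analytic. Write $c_k=(s_k,w_k)$. Near $c_k$ we have $U^*=\kappa+v_k\cdot w$ for a fixed vector $v_k$. The spherical Hessian at $c_k$ is $-(v_k\cdot w_k)I$, which equals $\kappa I$ because $U^*(c_k)=0$. This gives (A3). The proofs of (A1) and (A2) in Lemma 8 apply unchanged.

The levels are $0$, then $\kappa$ with multiplicity $d$, then $2\kappa$, and so on. Since $p_k\le d+1$, we may take $L=1$ in (A4). The map $w\mapsto\mathrm{ReLU}(w\cdot x)$ is $C^1$ into $\mathcal H$ because $p_{\rm data}$ has a density. The modes of level at most $\kappa$ are $\mathbf 1_{\{w_k\cdot x>0\}}\,l(x)$, where $l$ runs over a basis of linear forms.

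Suppose $\sum_k\mathbf 1_{\{w_k\cdot x>0\}}l_k(x)$ is almost surely constant. On each cell of the hyperplane arrangement it is a linear form that is constant on an open part of the sphere, so it is zero. Crossing only the $k$-th hyperplane then shows that $l_k=0$. This proves (A4).

Finally, a cluster of size at most $d+1$ is closed exactly when its size is $1$ or $d+1$. ∎
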